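\documentclass[11pt]{article}
\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\PE}{\mathbb{E}}
\newcommand{\Em}{\mathbb{E}_\mu}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\Yset}{\mathcal{Y}}
\newcommand{\Hset}{\mathcal{H}}
\newcommand{\mcf}{\mathcal{F}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}[2]{\mathrm{K}(#1\,\|\,#2)}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{Efficiency of the Online EM Algorithm\\ for Nonparametric Latent Data Models}
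\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capp\'e and Moulines proved that the averaged online EM algorithm is as accurate as maximum likelihood when the parameter is finite-dimensional and the iterates settle at a non-degenerate optimum. We prove a global, infinite-dimensional counterpart, in which the parameter is the whole distribution of the latent variable. The only restriction on the size of the model is that the $\chi^2$-information between the latent variable and the observation be finite. With step size $c/\sqrt n$, one pass through the data estimates at rate $1/\sqrt n$ every linear functional whose efficient influence function is the score of a bounded perturbation. Under identifiability, and after a short burn-in, the limit law is Gaussian, with the semiparametrically efficient variance and an explicit bias proportional to $c$. The bias is zero for censored data, and in general it is removed by running the algorithm with two step sizes. The influence function is never computed, and the result holds in models where maximum likelihood is inconsistent.
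\end{abstract}

\section{Introduction}

Many uses of the EM algorithm \citep{dempster} place no parametric restriction on the latent variable. Examples are the estimation of a mixing distribution \citep{laird} and of a lifetime distribution from censored data \citep{turnbull}. These problems are ill-posed, yet many features of the latent distribution can be estimated at rate $1/\sqrt n$, and there is a lower bound on the asymptotic variance of their regular estimators \citep{vdv91}. Attaining the bound is difficult, because the efficient influence function solves an integral equation that involves the unknown distribution and seldom has an explicit solution. One may try to compute it numerically, for one functional at a time \citep{carone}. Alternatively, one may show that the nonparametric maximum likelihood estimator is efficient, which calls for entropy bounds and for a study of the equation in a neighbourhood of the truth \citep{gw,gg96,gg99,vdg}.

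In finite dimension, \citet{cm} found a simpler route. Their online EM algorithm performs one E-step per observation and inverts no information matrix, and after Polyak--Ruppert averaging it has the asymptotic variance of maximum likelihood. Their proof assumes that the iterates are stable and linearises around a limit with positive definite Hessian. It does not apply to the problems above, where the eigenvalues of the information operator accumulate at zero. These are, however, the problems in which avoiding the inversion would be most valuable.

We show that the algorithm remains efficient in this setting. No entropy condition, bound on likelihood ratios or stability assumption is needed, and the starting point need not be close to the truth. Two things differ from the parametric theory. First, the step size is of order $n^{-1/2}$, just outside the classical range $n^{-\alpha}$, $\alpha\in(1/2,1]$; this is forced if the guarantee is to be uniform over models. Second, at this scale the quadratic terms of the recursion are as large as the sampling error. The main work is to identify them exactly, without any rate of convergence for the latent distribution.

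Section~\ref{sec:algo} describes the model, earlier work and the algorithm. Section~\ref{sec:conv} states a finite-sample bound, the limit theorem, and examples that delimit both. Section~\ref{sec:cens} applies them to interval censoring. All proofs are in Appendix~\ref{sec:proofs}.

\section{Algorithm Derivation}
\label{sec:algo}

\subsection{Latent Data Basics}

The latent variable $X$ takes values in a Polish space $\Xset$. Given $X=x$, the observation $Y$ has a known, jointly measurable density $f(y|x)$ with respect to a $\sigma$-finite measure $\nu$ on a countably generated space $\Yset$. For a probability measure $P$ on $\Xset$, write $P(u)=\int u\,\rmd P$ and
\[
g_P(y)=\int f(y|x)P(\rmd x),\qquad P(\rmd x|y)=\frac{f(y|x)P(\rmd x)}{g_P(y)} .
\]
The true latent distribution is $\mu$, and $Y_1,Y_2,\dots$ are independent with density $\pi=g_\mu$. We also write $\pi$ for their law. The Kullback--Leibler divergence is $\KL{\mu}{P}$. Put
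\[
\kappa(x,y)=f(y|x)/\pi(y),
\]
so that $(X,Y)$ has law $\kappa(x,y)\mu(\rmd x)\pi(\rmd y)$. The symbol $\Em$ denotes integration against this law, with any iterate of the algorithm held fixed. The symbol $\PE$ denotes expectation over the run of the algorithm.

\begin{assumption}
\label{ass:chi}
The density $\pi$ is positive $\nu$-almost everywhere, and
\[
\chi^2=\Em[\kappa]-1=\iint(\kappa-1)^2\,\rmd\mu\,\rmd\pi<\infty .
\]
\end{assumption}

The score operator and its adjoint are
\[
Ah(y)=\Em[h(X)\,|\,Y=y],\qquad A^*b(x)=\int b(y)f(y|x)\,\nu(\rmd y).
\]
For a bounded measurable $h$ with $\mu(h)=0$, define
\[
b_h=Ah,\qquad a_h=A^*Ah .
\]
Let $\Hset$ be the set of such $h$ with $\|h\|_\infty\le1$. We call a function $a$, or the functional $P\mapsto P(a)$, \emph{smooth} if $a-a_h$ is constant for some bounded centred $h$. Since $\mu(a_h)=0$, the estimation error is then
\[
P(a)-\mu(a)=P(a_h).
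\]
The function $h$ depends on $\mu$. It is used in the analysis only.

Along the submodel $(1+tu)\mu$, with $u$ bounded and centred, the score of $Y$ is $Au$ and the functional has derivative $\mu(a_hu)=\pi(b_h\,Au)$. As $b_h$ is itself a score, it is the efficient influence function. An estimator based on $n$ observations is therefore regular with the optimal limit law $\mathcal N(0,\pi(b_h^2))$ if and only if its error is $n^{-1}\sum_{k=1}^nb_h(Y_k)+o_P(n^{-1/2})$ \citep[Lemma 25.23]{vdv98}. We then call it \emph{efficient}.

The functions $b_h$ are dense in the tangent space. If $\Xset$ is finite, $\mu$ charges every point and the model is identifiable, then every function is smooth. Requiring the influence function to be a bounded score is also the usual starting point in the maximum likelihood theory \citep[Chapter 11]{vdg}.

\subsection{Online EM and Predictive Recursion}

When $P$ is unrestricted, the complete data sufficient statistic is the point mass at $X$ and the M-step is the identity. The algorithm of \citet{cm} becomes
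\begin{equation}
\label{eq:oem}
P_{k+1}=P_k+\gamma_{k+1}\bigl\{P_k(\cdot|Y_{k+1})-P_k\bigr\}.
\end{equation}
This recursion arose earlier from Bayesian considerations. It is due to \citet{smith} for finite $\Xset$, and in general it is Newton's \emph{predictive recursion} \citep{nz,newton}; see \citet{martin18} for a survey.

\citet{tmg} and \citet{mt} proved its consistency under compactness and moment conditions on likelihood ratios. The latter obtained a rate close to $n^{-1/6}$ for $g_{P_n}$ in total variation, and \citet{martin12} obtained nearly $n^{-1/2}$ for finite $\Xset$. \citet{orseau} proved regret bounds for finite $\Xset$, with steps of order $n^{-1/2}$ and no bound on likelihood ratios. We borrow from this literature the Lyapunov function $\KL{\mu}{P_k}$, which for batch EM goes back to \citet{ct}.

The Gaussian approximations of \citet{fp} and \citet{ff} hold under the predictive law generated by the recursion itself, not under independent sampling. Averaging in infinite dimension has been studied for least squares by \citet{db}, and \citet{chen} prove asymptotic normality of functionals for stochastic gradient descent on a sieve. We know of no earlier frequentist limit law or efficiency result for \eqref{eq:oem} in infinite dimension.

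\subsection{The Averaged Algorithm}
\label{sec:def}

Given $n$ observations, we run \eqref{eq:oem} with a constant step $\gamma\in(0,1/2]$ and form the average of \citet{ruppert} and \citet{pj},
\[
\bar P_n=\bar P_n^{\gamma}=\frac1n\sum_{k=0}^{n-1}P_k .
\]
We also consider two runs from the same starting point on the same data, combined as
\begin{equation}
\label{eq:rich}
\tilde P_n=2\bar P_n^{\gamma}-\bar P_n^{2\gamma}.
\end{equation}
This is Richardson extrapolation, which \citet{ddb} applied to stochastic gradient descent. Note that $\tilde P_n$ is a signed measure.

The starting point $P_0$ may be random, provided it is independent of $Y_1,\dots,Y_n$. In the limit theorem it will be the last iterate of a \emph{burn-in} run of \eqref{eq:oem} on $m$ other observations, started from a fixed law $Q$. We call $Q$ \emph{admissible} if $\mu\le CQ$ for some constant $C$ and $\pi(\kappa(x,\cdot)^2)<\infty$ for $Q$-almost every $x$. The second condition follows from Assumption~\ref{ass:chi} when $Q\ll\mu$.

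To allow for unbounded $\kappa$, we use a \emph{diluted} burn-in. Each of the $m$ observations is replaced, with probability $1/2$, by a draw from $g_Q$, and the E-step uses the corresponding density $\{f(y|x)+g_Q(y)\}/2$. This is again \eqref{eq:oem}, in another model with the same latent distribution.

\subsection{An Example: Poisson Mixture}
\label{sec:pois}

Let $\Xset=[0,L]$ and $f(y|x)=\rme^{-x}x^y/y!$, and let $\mu$ have a density $p$ that is bounded and bounded away from zero. This is the first example of \citet{cm}, with a continuum of components. The density of $P_k$ is updated by
\[
p_{k+1}(x)=p_k(x)\Bigl\{1-\gamma+\gamma\,\frac{\rme^{-x}x^{Y_{k+1}}}{\int \rme^{-u}u^{Y_{k+1}}p_k(u)\,\rmd u}\Bigr\}.
\]
As $y!\,\pi(y)$ is at least a constant times $L^y/(y+1)$, we have $\kappa(x,y)=O(y+1)$. So Assumption~\ref{ass:chi} holds and the uniform law is admissible.

The Laplace transform of the latent distribution is a smooth functional. Indeed, for $0<z<1$ the bounded function $h(x)=\rme^{x-x/z}p(x/z)/\{zp(x)\}$ satisfies $Ah(y)=z^y$ and $A^*Ah(x)=\rme^{-(1-z)x}$, and it suffices to centre it.

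\subsection{Extensions}

The observation may include a covariate that is independent of $X$, as in regression with random coefficients or in censoring. Its law can be absorbed in $\nu$, and the algorithm never uses it. In the diluted burn-in, the covariate is kept and only the response is redrawn.

If the length of the stream is unknown, one can start run number $j$ at observation $\lceil2^j/j\rceil$, with step $2^{-j/2}$, and report it while the number $N$ of observations lies in $[2^j,2^{j+1})$. The results below apply along every subsequence on which $N/2^j$ converges. Only $O(\log\log N)$ runs are active at any time.

\section{Convergence Issues}
\label{sec:conv}

\subsection{Root-$n$ Consistency}

The first result needs neither identifiability nor a burn-in.

\begin{theorem}
\label{th:finite}
Under Assumption~\ref{ass:chi}, for all $n\ge1$ and $\gamma\in(0,1/2]$,
\[
\PE\sup_{h\in\Hset}\bigl|\bar P_n(a_h)\bigr|\le
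2\sqrt{\frac{1+\chi^2}{n}}+6\gamma(1+\chi^2)+\frac{4+6\,\PE\,\KL{\mu}{P_0}}{n\gamma}.
\]
\end{theorem}

For $\gamma$ of order $n^{-1/2}$ the bound is $O(n^{-1/2})$. It involves neither the dimension nor the smallest eigenvalue of the information. Its uniformity in $h$ can also give rates in norm.

\begin{corollary}
\label{cor:pois}
In the model of Section~\ref{sec:pois}, with $P_0$ uniform and $\gamma=n^{-1/2}$,
\[
\PE\sum_{y\ge0}|g_{\bar P_n}(y)-\pi(y)|\le n^{-1/2+O(1/\log\log n)} .
\]
\end{corollary}

For the limit law we add standard continuity and identifiability conditions.

\begin{assumption}
\label{ass:id}
\begin{description}
\item[(a)] The map $x\mapsto f(\cdot|x)$ is continuous from $\Xset$ to $L^1(\nu)$.
\item[(b)] If $g_{P_j}\to\pi$ in $L^1(\nu)$ for a sequence of probability measures $P_j$, then $P_j\to\mu$ weakly.
\end{description}
\end{assumption}

When $\Xset$ is compact and (a) holds, (b) says only that $\mu$ is the unique solution of $g_P=\pi$. It also holds for Gaussian location mixtures on $\mathbb R^d$, by L\'evy's continuity theorem.

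\begin{proposition}
\label{prop:burn}
Let Assumptions~\ref{ass:chi} and~\ref{ass:id} hold and let $Q$ be admissible. Run the diluted burn-in on $m$ observations with a step $\gamma$ such that $m\gamma\to\infty$ and $m\gamma^2\to0$. Then its last iterate satisfies $\PE\,\KL{\mu}{P_m}\to0$. If $\kappa$ is bounded, or bounded away from zero, the same holds without dilution.
\end{proposition}

\subsection{Limit Distribution and Efficiency}

Define
\[
\tau(h)=\Em\bigl[\{h(X)-b_h(Y)\}\,\kappa(X,Y)\bigr],
\]
the expected conditional covariance of $h(X)$ and $\kappa(X,Y)$ given $Y$. The following is our main result.

\begin{theorem}
\label{th:main}
Let Assumptions~\ref{ass:chi} and~\ref{ass:id} hold. Let the step and the starting point depend on $n$ in such a way that $\gamma\sqrt n\to c\in(0,\infty)$ and $\PE\,\KL{\mu}{P_0}\to0$. Then
\[
\sup_{h\in\Hset}\Bigl|\sqrt n\,\bar P_n(a_h)-\frac1{\sqrt n}\sum_{k=1}^nb_h(Y_k)+\frac c2\,\tau(h)\Bigr|\longrightarrow0
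\quad\text{in probability.}
\]
In particular, for every smooth $a$, the sequence $\sqrt n\{\bar P_n(a)-\mu(a)\}$ converges in distribution to $\mathcal N\bigl(-c\tau(h)/2,\ \pi(b_h^2)\bigr)$.
\end{theorem}

No rate is required of $\KL{\mu}{P_0}$, so Proposition~\ref{prop:burn} supplies a valid starting point.

\begin{corollary}
\label{cor:eff}
Let Assumptions~\ref{ass:chi} and~\ref{ass:id} hold, and fix any admissible $Q$ and any $c>0$. Obtain $P_0$ from a diluted burn-in with step $m^{-2/3}$, where $m\to\infty$ and $m/n\to0$, and take $\gamma=c/\sqrt n$.
\begin{enumerate}
\item For every smooth $a$, the estimator $\tilde P_n(a)$ is efficient, relative to all $m+n$ observations.
\item If $f(y|x)=q(y)\one\{x\in C_y\}$, so that the observation reveals a set containing $X$, then $\tau\equiv0$ and $\bar P_n(a)$ is itself efficient.
\item Cut the run into a fixed number $r\ge2$ of blocks of asymptotically equal length, and form the estimate in 1 or 2 from the iterates of each block. If $\pi(b_h^2)>0$, the $t$-statistic of these $r$ values, centred at $\mu(a)$, converges to Student's law with $r-1$ degrees of freedom.
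\end{enumerate}
\end{corollary}

A single pass thus gives efficient estimates and confidence intervals for all smooth functionals, which need not be chosen in advance. This is a plug-in property in the sense of \citet{br}. If a probability measure is preferred to \eqref{eq:rich}, a diagonal argument in Theorem~\ref{th:main} shows that $\bar P_n$ is efficient when $c$ tends to zero slowly enough, at a pace that depends on the model.

The proof was suggested by a remark of \citet{cm}. In a well-specified parametric model, the asymptotic covariance of the iterates is $\gamma/2$ times the inverse of the \emph{complete} data information, however much information is missing. Carried over to $g_{P_k}/\pi$, this covariance has trace $\gamma\chi^2/2$, which remains finite in infinite dimension. We show that in each fixed direction the iterates fluctuate at least this much. An exact identity for $\KL{\mu}{P_k}$ shows that their total fluctuation is no larger. Equality must then hold in every direction. This determines the quadratic terms and forces all remainders to vanish.

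\subsection{Sharpness}

The next result shows why the step size is large and why the class of functionals is restricted. It also shows that Theorem~\ref{th:main} cannot be proved by comparison with maximum likelihood.

\begin{proposition}
\label{prop:sharp}
\begin{enumerate}
\item Let $\gamma_1,\dots,\gamma_n\in(0,1)$ have sum $\Gamma\ge1$. There are a model with $\chi^2\le1$, a starting point with $\KL{\mu}{P_0}\le1$ and an $h\in\Hset$ such that $\PE\,P_k(a_h)\ge1/(16\Gamma)$ for all $k\le n$.
\item There is $c_0>0$ such that, for each large $n$, some model with finite $\Xset$ has the following property. For every estimator $\hat P$ that is a probability measure, there are $\mu$ and $h\in\Hset$ with
\[
\PE|\hat P(a_h)|\ge\frac{c_0}{\sqrt{n\log n}}\qquad\text{and}\qquad\sqrt{\pi(b_h^2)/n}\le n^{-3/4}.
\]
Here $\kappa\le3$ and $\mu$ is at most $3/2$ times the uniform law.
\item There is a model satisfying Assumptions~\ref{ass:chi} and~\ref{ass:id}, with $1/3\le\kappa\le3$, in which maximum likelihood estimators exist and all of them are inconsistent for a certain smooth functional.
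\end{enumerate}
\end{proposition}

By part 1, steps $\gamma_k\asymp k^{-\alpha}$ with $\alpha>1/2$ cannot give the root-$n$ bound of Theorem~\ref{th:finite}. By part 2, no estimator that is a probability measure satisfies such a bound with $\|h\|_\infty$ replaced by $\|h\|_\infty^{\theta}\,\pi(b_h^2)^{(1-\theta)/2}$ for some $\theta\in[0,1)$.

\section{Application to Interval Censoring}
\label{sec:cens}

Let $\Xset=[0,1]^d$ and let $\mu$ have a bounded positive density. Each coordinate of $X$ is inspected at finitely many random times in $(0,1)$, jointly independent of $X$. The times form a grid, which cuts the cube into cells that are products of intervals closed on the right. One observes the grid and the cell $C_Y$ containing $X$. The recursion is an online form of the self-consistency algorithm of \citet{turnbull}:
\[
P_{k+1}=(1-\gamma)P_k+\gamma\,P_k(\,\cdot\,|\,C_{Y_{k+1}}).
\]

When $d=1$, the smooth functionals can be described concretely. Let $F$ be the distribution function of $\mu$. Let $q_0$ and $q_1$ be the densities of the first and last inspection times, and let $q(s,t)$ be the intensity of pairs of consecutive inspection times, extended symmetrically.

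\begin{proposition}
\label{prop:cens}
Suppose that the expected number of cells is finite, that no fixed time is inspected with positive probability, and that every non-empty open subset of the cube contains a node of the grid with positive probability.
\begin{enumerate}
\item Corollary~\ref{cor:eff} applies with $Q$ uniform. Hence $\bar P_n(a)$ is efficient for every $c>0$ and every smooth $a$.
\item Let $d=1$ and let the density of $\mu$ be bounded away from zero. Suppose that $q_0,q_1,q$ exist and are Lipschitz, that $q$ vanishes near the diagonal, and that $q_0(1-F)+q_1F>0$ on $[0,1]$. Then every $a$ with a Lipschitz derivative is smooth.
\end{enumerate}
\end{proposition}

In the setting of part 2, all moments of $\mu$ are estimated efficiently from any fixed or random number of inspections. For one and two inspections this was known for maximum likelihood \citep{gw,gg96}, and the integral equation in our proof is that of Geskus and Groeneboom. Here it has to be solved only at the true $F$.

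\section{Conclusion}

The efficiency of the averaged online EM algorithm does not depend on the parameter being finite-dimensional, or on the information being invertible. For an unrestricted latent distribution it follows from finite $\chi^2$-information and identifiability, once the step is raised to order $n^{-1/2}$ and an explicit bias is removed.

The analysis assumes that the model is well-specified, that the starting law dominates $\mu$ and that the E-step is computed exactly. It does not treat an additional unknown parameter in $f$. It also leaves open which differentiable functionals outside the smooth class are estimated efficiently when $\mu$ has more regularity.

\appendix
\section{Proofs}
\label{sec:proofs}

Let $\mcf_k$ be generated by $P_0,Y_1,\dots,Y_k$, and let $\av$ stand for $n^{-1}\sum_{k=0}^{n-1}$. Put
\[
\eta=\frac{\gamma}{1-\gamma}\le1,\qquad I=1+\chi^2,\qquad K_k=\KL{\mu}{P_k},\qquad w_k=\frac{g_{P_k}}{\pi}.
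\]
We may assume that $\PE K_0<\infty$. Then $w_k>0$ almost everywhere, and $\pi(w_k)=1$.

Let $\rme^{\ell_k}$ be the density with respect to $\mu$ of the absolutely continuous part of $P_k$, so that $K_k=-\mu(\ell_k)$. The quantity $\mu(\ell_k^+)\le\mu((\rme^{\ell_k}-1)^+)$ is at most the total variation distance between $P_k$ and $\mu$. Pinsker's inequality therefore gives
\begin{equation}
\label{eq:pinsker}
\mu(|\ell_k|)\le K_k+\min\bigl(2,\sqrt{2K_k}\bigr).
\end{equation}

Let $\psi(v)=v+1/v-2=(v-1)^2/v$, a non-negative convex function on $(0,\infty)$. Define functions of $(x,y)$ by
\[
\phi_k=\int_0^1\frac{\rmd s}{w_k(y)+s\eta\kappa(x,y)},\qquad
D_k=\int_0^1\psi\bigl(w_k(y)+s\eta\kappa(x,y)\bigr)\,\rmd s,\qquad
V_k=w_k+\frac{\eta\kappa}2 .
\]
Then $D_k=V_k+\phi_k-2$. Jensen's inequality gives $D_k\ge\psi(V_k)$ and $V_k\ge1/\phi_k$. Thus
\begin{equation}
\label{eq:phi}
\phi_k=2-w_k-\frac{\eta\kappa}2+D_k,\qquad D_k\ge\psi(V_k),\qquad D_k\ge\psi(\phi_k).
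\end{equation}
Finally, set $\Delta=\av\Em[D_k]$ and define the martingale differences
\[
\xi_k(x)=\{\kappa(\phi_k-1)\}(x,Y_{k+1})-\int\{\kappa(\phi_k-1)\}(x,y)\,\pi(\rmd y).
\]

\begin{lemma}
\label{lem:id}
Under Assumption~\ref{ass:chi},
\begin{equation}
\label{eq:energy}
\frac{\PE K_n}{n\eta}+\PE\Delta\le\frac{\PE K_0}{n\eta}+\frac{\eta\chi^2}2+\frac{\eta^2}3 .
\end{equation}
For all $h\in\Hset$,
\begin{equation}
\label{eq:dec}
\bar P_n(a_h)=\av b_h(Y_{k+1})-\frac\eta2\,\Em[h\kappa]+\av\Em[hD_k]+\mu(h\av\xi_k)-\frac{\mu(h(\ell_n-\ell_0))}{n\eta}.
\end{equation}
For all $R\ge0$,
\begin{equation}
\label{eq:mart}
\PE\,\mu(|\av\xi_k|)\le4\,\PE\av\Em[D_k\one\{\phi_k>2\}]
+\Bigl(\frac{2R\,\PE\Delta+\Em[\kappa\one\{\kappa>R\}]}{n}\Bigr)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The density of $P_{k+1}$ with respect to $P_k$ is $\{1+\eta\kappa(x,Y_{k+1})/w_k(Y_{k+1})\}/(1+\eta)$. Since $\log(1+\eta\kappa/w_k)=\eta\kappa\phi_k$,
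\begin{equation}
\label{eq:incr}
\ell_{k+1}(x)-\ell_k(x)=\eta\,(\kappa\phi_k)(x,Y_{k+1})-\log(1+\eta).
\end{equation}
In particular $0\le K_{k+1}\le K_k+\log(1+\eta)$, which makes all the terms below integrable. Integrating \eqref{eq:incr} against $\mu$ and using \eqref{eq:phi},
\[
K_k-\PE[K_{k+1}|\mcf_k]=\eta\,\Em[\phi_k]-\log(1+\eta)=\eta\,\Em[D_k]+\eta-\frac{\eta^2I}2-\log(1+\eta).
\]
Summing over $k$ and using $\log(1+\eta)\le\eta-\eta^2/2+\eta^3/3$ yields \eqref{eq:energy}.

Integrating \eqref{eq:incr} against $h\mu$ instead gives
\[
\eta^{-1}\mu(h(\ell_{k+1}-\ell_k))=b_h(Y_{k+1})+\mu(h\xi_k)+\Em[h(\phi_k-1)].
\]
We have $\Em[hw_k]=\pi(b_hw_k)=P_k(a_h)$. By \eqref{eq:phi}, the last term is therefore $-P_k(a_h)-\eta\,\Em[h\kappa]/2+\Em[hD_k]$. Averaging over $k$ proves \eqref{eq:dec}.

For \eqref{eq:mart}, write $\phi_k-1=\epsilon_k'+\epsilon_k''$ with $\epsilon_k'=(\phi_k-1)\one\{\phi_k\le2\}$, and split $\xi_k=\xi_k'+\xi_k''$ accordingly. From $D_k\ge\psi(\phi_k)$ we get
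\[
(\epsilon_k')^2\le\min(1,2D_k),\qquad 0\le\epsilon_k''\le2D_k\one\{\phi_k>2\}.
\]
The triangle inequality bounds the contribution of $\xi_k''$ by the first term of \eqref{eq:mart}. For $\mu$-almost every $x$, the $\xi_k'(x)$ are square integrable martingale differences. Hence
\[
\PE\,\mu\bigl((\av\xi_k')^2\bigr)\le n^{-1}\,\PE\av\Em[\kappa(\epsilon_k')^2]\le n^{-1}\bigl(2R\,\PE\Delta+\Em[\kappa\one\{\kappa>R\}]\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
Let $\delta=\PE K_0/(n\eta)+\eta I/2$, which bounds the right-hand side of \eqref{eq:energy}. Since $b_h(y)=\mu(h\{\kappa(\cdot,y)-1\})$,
\begin{equation}
\label{eq:iid}
\PE\sup_{h\in\Hset}|\av b_h(Y_{k+1})|\le\PE\,\mu\bigl(|\av\kappa(\cdot,Y_{k+1})-1|\bigr)\le\chi/\sqrt n .
\end{equation}
Bound the other terms of \eqref{eq:dec} using \eqref{eq:pinsker} and \eqref{eq:mart} with $R=0$. The expected supremum is at most
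\[
2\sqrt{I/n}+\frac{\eta I}2+5\,\PE\Delta+\frac{\PE K_n+\PE K_0+4}{n\eta}\le2\sqrt{I/n}+6\delta+\frac4{n\eta}.
\]
It remains to use $\gamma\le\eta\le2\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pois}]
Let $J=\lceil\log n/\log\log n\rceil$ and let $s(y)$ be the sign of $g_{\bar P_n}(y)-\pi(y)$. Let $R$ be the polynomial of degree at most $J$ such that
\[
\int_0^LR(x)x^y\,\rmd x=s(y)\,y!\,\pi(y),\qquad y=0,\dots,J .
\]
As $y!\,\pi(y)\le L^y$, the moments of order up to $J$ of $u\mapsto R(Lu)$ on $[0,1]$ are bounded by $1/L$. The shifted Legendre polynomial of degree $j$ is bounded by $1$, has squared norm $1/(2j+1)$, and has coefficients whose absolute values sum to at most $6^j$. Expanding in this basis gives $\|R\|_\infty\le L^{-1}\sum_{j\le J}(2j+1)6^j$.

So $h=\rme^xR/p$ has $\|h\|_\infty=O(7^J)$, and $Ah(y)=s(y)$ for $y\le J$. Every $g_P$ gives mass at most $L^{J+1}/(J+1)!$ to $\{y>J\}$. Centring $h$ does not change $\sum_yAh(y)\{g_{\bar P_n}(y)-\pi(y)\}$. Therefore
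\[
\sum_y|g_{\bar P_n}(y)-\pi(y)|\le O(7^J)\Bigl\{\sup_{h'\in\Hset}|\bar P_n(a_{h'})|+\frac{L^{J+1}}{(J+1)!}\Bigr\}.
\]
The last fraction is $n^{-1+o(1)}$, and Theorem~\ref{th:finite} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:burn}]
In the diluted model, $\kappa$ is replaced by $(f+g_Q)/(\pi+g_Q)$, which is at least $1/(1+C)$ because $\pi\le Cg_Q$. The inequality $(f+g_Q)^2/(\pi+g_Q)\le f^2/\pi+g_Q$ shows that Assumption~\ref{ass:chi} and admissibility carry over. So does Assumption~\ref{ass:id}, since dilution only halves $g_P-\pi$. It thus suffices to treat the undiluted recursion when $\kappa\le M$ or $\kappa\ge1/M$, for some $M\ge1$.

\emph{Comparison with the mean flow.} Fix $T>0$ and let $\Lambda=C\rme^{2T}$. For $k\le T/\gamma$ we have $P_k\ge\rme^{-2T}Q\ge\mu/\Lambda$. Let $\mathcal T(P)=\int P(\cdot|y)\pi(\rmd y)$, and let $\|\cdot\|_{\rm tv}$ denote the total mass of the absolute value of a measure. We have
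\[
\|P(\cdot|y)-P'(\cdot|y)\|_{\rm tv}\le\frac2{g_P(y)}\int f(y|x)\,|P-P'|(\rmd x),
\]
so $\mathcal T$ is $2\Lambda$-Lipschitz on $\{P\ge\mu/\Lambda\}$. Picard iteration gives a unique path of probability measures $Q_t\ll Q$, $t\ge0$, with
\[
Q_t=\rme^{-t}Q+\int_0^t\rme^{s-t}\,\mathcal T(Q_s)\,\rmd s,\qquad\text{that is,}\qquad\dot Q_t=\mathcal T(Q_t)-Q_t .
\]

Consider the martingale $N_k=\gamma\sum_{j<k}\{P_j(\cdot|Y_{j+1})-\mathcal T(P_j)\}$, for $k\le T/\gamma$. Put $p_j=\rmd P_j/\rmd Q$ and $r_j(x)=\kappa(x,Y_{j+1})/w_j(Y_{j+1})$. Then $p_{j+1}\le p_j(1+\gamma r_j)$, while $\PE[r_j|\mcf_j]\le\Lambda$ and $\PE[r_j^2|\mcf_j]\le\Lambda^2\pi(\kappa(x,\cdot)^2)$. Hence
\[
\PE\,p_j(x)\le\rme^{\Lambda T},\qquad\PE\,p_j(x)^2\le\exp\{2\Lambda T+\gamma T\Lambda^2\pi(\kappa(x,\cdot)^2)\}.
\]
The density of $N_k$ is $\gamma\sum_{j<k}p_j(r_j-\PE[r_j|\mcf_j])$. Uniformly in $k$, its second moment is $O(\gamma)$ for $Q$-almost every $x$, and its first absolute moment is at most $2T\Lambda\rme^{\Lambda T}$. By dominated convergence, $\max_k\PE\|N_k\|_{\rm tv}\to0$. Moreover,
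\[
\|P_k-Q_{k\gamma}\|_{\rm tv}\le(1+2\Lambda)\gamma\sum_{j<k}\|P_j-Q_{j\gamma}\|_{\rm tv}+\|N_k\|_{\rm tv}+O(\gamma).
\]
Gronwall's lemma gives $\PE\|P_{\lfloor T/\gamma\rfloor}-Q_T\|_{\rm tv}\to0$. The map $P\mapsto\KL{\mu}{P}$ is $\Lambda$-Lipschitz on $\{P\ge\mu/\Lambda\}$. Applying \eqref{eq:energy} from time $\lfloor T/\gamma\rfloor$ to time $m$, and using $m\gamma^2\to0$, we obtain
\[
\limsup\PE K_m\le\KL{\mu}{Q_T}.
\]

\emph{Convergence of the flow.} We show that $\KL{\mu}{Q_T}\to0$, by an entropic form of the usual convergence argument for Landweber iteration. Write $v_t=g_{Q_t}/\pi$ and $\delta_t=\pi(\psi(v_t))=\pi(1/v_t)-1$. The flow is $\dot Q_t=A^*(1/v_t-1)\,Q_t$. For $s<t$, it follows that $\log(\rmd Q_t/\rmd Q_s)=A^*U$, where $U=\int_s^t(1/v_u-1)\,\rmd u$ is bounded. Integrating against $\mu$ and against $Q_t$ gives
\begin{equation}
\label{eq:flow}
\KL{\mu}{Q_s}-\KL{\mu}{Q_t}=\pi(U)=\int_s^t\delta_u\,\rmd u,\qquad\KL{Q_t}{Q_s}=\pi(v_tU).
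\end{equation}
So $\KL{\mu}{Q_t}$ decreases to a limit $K_\infty$, and $\delta_t$ is integrable.

If $v,v'\ge1/M$, then
\begin{equation}
\label{eq:elem}
|1/v-1|\,|v'-1|\le2M\{\psi(v)+\psi(v')\}.
\end{equation}
For $v'\le2$ this follows from $(1/v-1)^2\le M\psi(v)$ and $(v'-1)^2\le2\psi(v')$. For $v'>2$ it follows from $|1/v-1|\le M$ and $v'-1\le2\psi(v')$. The substitution $(v,v')\mapsto(1/v',1/v)$ shows that \eqref{eq:elem} also holds if $v,v'\le M$. Each $v_t$ inherits the bound on $\kappa$, so \eqref{eq:flow} and \eqref{eq:elem} yield
\[
\KL{Q_t}{Q_s}-\KL{\mu}{Q_s}+\KL{\mu}{Q_t}=\pi((v_t-1)U)\le2M\Bigl(\int_s^\infty\delta_u\,\rmd u+t\delta_t\Bigr).
\]
Choose $t_j\to\infty$ with $t_j\delta_{t_j}\to0$. Since $\pi(|v_t-1|)\le\sqrt{\delta_t}$, Assumption~\ref{ass:id}(b) gives $Q_{t_j}\to\mu$ weakly. Relative entropy is weakly lower semicontinuous, so $\liminf\KL{Q_{t_j}}{Q_s}\ge\KL{\mu}{Q_s}$. Hence $K_\infty\le2M\int_s^\infty\delta_u\,\rmd u$ for every $s$, and $K_\infty=0$.
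\end{proof}

The proof of Theorem~\ref{th:main} uses two lemmas, stated under its assumptions. As $n\eta^2\to c^2$, inequality \eqref{eq:energy} becomes
\begin{equation}
\label{eq:budget}
\frac{\PE K_n}{n\eta^2}+\frac{\PE\Delta}\eta\le\frac{\chi^2}2+o(1).
\end{equation}
Let $\mathbb L$ be the separable Hilbert space of square integrable functions of $(X,Y)$, with scalar product $\ps\cdot\cdot$ and norm $\|\cdot\|$. It contains $L^2(\pi)$. Define
\[
e_k=\frac{w_k-1}{\sqrt\eta},\qquad Z_k=\frac{V_k-1}{\sqrt{\eta V_k}}\,\one\{\phi_k\le2\}.
\]
We claim that
\begin{equation}
\label{eq:Z}
\eta Z_k^2\le D_k\one\{\phi_k\le2\},\qquad|e_k-Z_k|\le\frac{2D_k}{\sqrt\eta}+\frac{\sqrt\eta\,\kappa}2 .
\end{equation}
The first inequality is in \eqref{eq:phi}. On $\{\phi_k\le2\}$ we have $e_k-Z_k=Z_k(\sqrt{V_k}-1)-\sqrt\eta\,\kappa/2$ and $|\sqrt{V_k}-1|\le\sqrt\eta\,|Z_k|$, which gives the second. On $\{\phi_k>2\}$ we have $w_k\le1/\phi_k<1/2$ and $D_k\ge\psi(2)=1/2$, which gives it again. By \eqref{eq:budget} and \eqref{eq:Z},
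\begin{equation}
\label{eq:Zmom}
\PE\av\|Z_k\|^2=O(1),\qquad\PE\av\Em|e_k-Z_k|=O(\sqrt\eta),\qquad\PE\av\pi(|e_k|)=O(1).
\end{equation}

Regard $\kappa_x=\kappa(x,\cdot)$ as an element of $L^2(\pi)\subset\mathbb L$, and define positive operators on $\mathbb L$ by
\[
S_n=\av Z_k\otimes Z_k,\qquad\Sigma=\frac12\int(\kappa_x-1)\otimes(\kappa_x-1)\,\mu(\rmd x).
\]
Note that $\tr\Sigma=\chi^2/2$.

\begin{lemma}
\label{lem:lower}
For every $G\in\mathbb L$, $\bigl(\ps G{\Sigma G}-\ps G{S_nG}\bigr)^+\to0$ in probability.
\end{lemma}

\begin{proof}
\emph{Step 1: posterior means.} Let $u$ be bounded and continuous on $\Xset$, and write $P(u|y)=\int u(x)P(\rmd x|y)$. Consider a sequence of laws $P\gg\mu$ along which $g_P\to\pi$ in $L^1(\nu)$. By Assumption~\ref{ass:id}, $P\to\mu$ weakly and $x\mapsto u(x)f(\cdot|x)$ is bounded and continuous into $L^1(\nu)$. Skorokhod's representation then gives $g_P\,P(u|\cdot)\to\pi\,Au$ in $L^1(\nu)$. So $P(u|\cdot)\to Au$ in $L^1(\pi)$, and by boundedness in $L^2(\pi)$.

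Consequently, for each $\varepsilon>0$ there is $C_\varepsilon$ such that $\|P(u|\cdot)-Au\|^2\le\varepsilon+C_\varepsilon\,\nu(|g_P-\pi|)$ for all $P\gg\mu$. By \eqref{eq:Zmom},
\begin{equation}
\label{eq:post}
\PE\av\|P_k(u|\cdot)-Au\|^2\to0 .
\end{equation}

\emph{Step 2: an approximate stationarity equation.} The operator $B=AA^*$ is positive and self-adjoint on $L^2(\pi)$. It is a contraction on $L^\infty(\pi)$ and preserves $\pi$-means. Let $\beta$ be bounded with $\pi(\beta)=0$. Then $u=A^*\beta$ is bounded and continuous, $Au=B\beta$, and $P_k(u)=\sqrt\eta\,\pi(\beta e_k)$. By \eqref{eq:oem},
\[
\pi(\beta e_{k+1})-\pi(\beta e_k)=\frac\gamma{\sqrt\eta}\,\zeta_k,\qquad\zeta_k=P_k(u|Y_{k+1})-P_k(u),\qquad|\zeta_k|\le2\|\beta\|_\infty .
\]
Since $P_k(u)=\pi(w_kP_k(u|\cdot))$,
\[
\PE[\zeta_k|\mcf_k]=-\sqrt\eta\;\pi\bigl(e_kP_k(u|\cdot)\bigr),\qquad\PE[\zeta_k^2|\mcf_k]=\|P_k(u|\cdot)-P_k(u)\|^2 .
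\]
Call a sequence $\rho_k$ negligible if $\PE\av|\rho_k|\to0$. We have
\[
\bigl|\pi\bigl(e_k\{P_k(u|\cdot)-B\beta\}\bigr)\bigr|\le\|Z_k\|\,\|P_k(u|\cdot)-B\beta\|+2\|\beta\|_\infty\,\Em|e_k-Z_k|,
\]
which is negligible by \eqref{eq:Zmom}, \eqref{eq:post} and the Cauchy--Schwarz inequality. The sequence $P_k(u)$ is negligible by \eqref{eq:Zmom}, and hence so is $\PE[\zeta_k^2|\mcf_k]-\|B\beta\|^2$.

Let $\Phi_k(\beta)=\exp\{\rmi\pi(\beta e_k)\}$. A second order Taylor expansion has remainder $O(\eta^{3/2})$, and $\gamma/\eta\to1$. Thus
\[
\gamma^{-1}\,\PE[\Phi_{k+1}(\beta)-\Phi_k(\beta)|\mcf_k]=-\Phi_k(\beta)\bigl\{\rmi\pi(e_kB\beta)+\tfrac12\|B\beta\|^2\bigr\}+\rho_k,
\]
with $\rho_k$ negligible. The average of the left-hand side is the sum of a telescoping term, at most $2/(n\gamma)$ in modulus, and a martingale term of variance $O(1/(n\gamma))$. Therefore
\begin{equation}
\label{eq:stat}
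R_n(\beta):=\av\Phi_k(\beta)\bigl\{\rmi\pi(e_kB\beta)+\tfrac12\|B\beta\|^2\bigr\}\quad\text{satisfies}\quad\PE|R_n(\beta)|\to0 .
\end{equation}
By \eqref{eq:Zmom}, $\PE|R_n(\beta)|$ is also bounded by a fixed constant times $\|\beta\|_\infty+\|\beta\|_\infty^2$.

\emph{Step 3: solving the equation.} The curve $\beta_s=\rme^{-sB}\beta$ is smooth in $L^\infty(\pi)$, and $\pi(\beta_s)=0$. Fix $t>0$ and put
\[
\varphi(s)=\av\Phi_k(t\beta_s),\qquad\sigma_s^2=\int_0^s\|B\beta_r\|^2\,\rmd r .
\]
Then $\varphi'(s)=\tfrac12t^2\|B\beta_s\|^2\varphi(s)-R_n(t\beta_s)$. So, for any $T>0$,
\[
\varphi(0)=\rme^{-t^2\sigma_T^2/2}\varphi(T)+\int_0^T\rme^{-t^2\sigma_s^2/2}R_n(t\beta_s)\,\rmd s .
\]
The integral tends to zero in mean, by \eqref{eq:stat} and dominated convergence. As $|\varphi(T)|\le1$,
\begin{equation}
\label{eq:cos}
\av\cos\{t\pi(\beta e_k)\}\le\rme^{-t^2\sigma_T^2/2}+o_P(1).
\end{equation}

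Now let $G$ be bounded and take $\beta(y)=\Em[G|Y=y]-\Em[G]$. Since $\pi(e_k)=0$, we have $\pi(\beta e_k)=\Em[Ge_k]$, which differs from $\ps G{Z_k}$ by a negligible term. From \eqref{eq:cos} and $1-\cos z\le z^2/2$,
\[
\ps G{S_nG}=\av\ps G{Z_k}^2\ge\frac2{t^2}\bigl(1-\rme^{-t^2\sigma_T^2/2}\bigr)-o_P(1).
\]
As $t\to0$ and then $T\to\infty$, the constant on the right tends to $\sigma_\infty^2$. By the spectral theorem,
\[
\sigma_\infty^2=\tfrac12\ps\beta{B\beta}=\tfrac12\mu\bigl((A^*\beta)^2\bigr)=\ps G{\Sigma G},
\]
where the last equality uses $A^*\beta(x)=\ps G{\kappa_x-1}$. This proves the lemma for bounded $G$. The general case follows by density, because $\PE\tr S_n=O(1)$.
\end{proof}

\begin{lemma}
\label{lem:balance}
Let $W_n=\av\Em[D_k/\eta-Z_k^2]$. Then $\PE K_n\to0$ and $\PE W_n\to0$, and $S_n\to\Sigma$ in trace norm, in probability.
\end{lemma}

\begin{proof}
We have $W_n\ge0$ and $\Delta/\eta=\tr S_n+W_n$. Take any orthonormal basis $(G_j)$ of $\mathbb L$, and let $d_{n,j}=\ps{G_j}{(S_n-\Sigma)G_j}$. The negative part $d_{n,j}^-$ is bounded by $\ps{G_j}{\Sigma G_j}$, which is summable in $j$. Lemma~\ref{lem:lower} and dominated convergence give $\sum_j\PE d_{n,j}^-\to0$. Since $\tr\Sigma=\chi^2/2$, inequality \eqref{eq:budget} reads
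\[
\frac{\PE K_n}{n\eta^2}+\PE W_n+\sum_j\PE d_{n,j}^+\le\sum_j\PE d_{n,j}^-+o(1).
\]
All three terms on the left are non-negative, so each tends to zero.

The basis was arbitrary, so polarisation gives $\ps G{(S_n-\Sigma)G'}\to0$ in probability for all $G,G'$. Let $\Pi$ be the projection on the span of $G_1,\dots,G_J$. Then $\Pi(S_n-\Sigma)\Pi\to0$, $\tr S_n\to\tr\Sigma$ and $\tr\{(1-\Pi)S_n\}\to\tr\{(1-\Pi)\Sigma\}$, all in probability. For any positive trace class operator $S$, the trace norm of $S-\Pi S\Pi$ is at most $2[\tr S\,\tr\{(1-\Pi)S\}]^{1/2}$. This is immediate in rank one, and follows in general by the Cauchy--Schwarz inequality. Applying it to $S_n$ and $\Sigma$ and letting $J$ grow proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Multiply \eqref{eq:dec} by $\sqrt n$ and recall that $\eta\sqrt n\to c$. All the limits below are in probability and uniform over $h\in\Hset$.

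The last term tends to zero by \eqref{eq:pinsker}, because $\PE K_0\to0$ and $\PE K_n\to0$.

For the martingale term, \eqref{eq:Z} gives $\av\Em[D_k\one\{\phi_k>2\}]\le\eta W_n$. By \eqref{eq:mart} and Lemma~\ref{lem:balance},
\[
\limsup\sqrt n\,\PE\,\mu(|\av\xi_k|)\le\Em[\kappa\one\{\kappa>R\}]^{1/2}
\]
for every $R$. By Assumption~\ref{ass:chi}, the limit is zero.

For the term in $D_k$, let $M_h$ be multiplication by $h(X)$ on $\mathbb L$, an operator of norm at most one. As $D_k/\eta-Z_k^2\ge0$,
\[
\bigl|\eta^{-1}\av\Em[hD_k]-\tr(M_hS_n)\bigr|\le W_n .
\]
By Lemma~\ref{lem:balance}, $\sqrt n\av\Em[hD_k]\to c\tr(M_h\Sigma)$. Now $\int(\kappa(x,y)-1)^2\mu(\rmd x)=\Em[\kappa|Y=y]-1$ and $\mu(h)=0$, so
\[
\tr(M_h\Sigma)=\tfrac12\,\Em\bigl[h(X)\,\Em[\kappa|Y]\bigr]=\tfrac12\,\Em[b_h(Y)\,\kappa].
\]
Adding the limit $-c\,\Em[h\kappa]/2$ of the second term of \eqref{eq:dec} gives $-c\tau(h)/2$. The limit law follows from the central limit theorem.
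\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
By Proposition~\ref{prop:burn}, Theorem~\ref{th:main} applies with the steps $\gamma$ and $2\gamma$. The two expansions have the same linear term, and their biases cancel in \eqref{eq:rich}. By \eqref{eq:iid}, including the $m$ burn-in observations changes the normalised linear term by $o_P(1)$. This proves part 1.

In part 2, $\kappa(X,Y)=1/\mu(C_Y)$ almost surely. This is a function of $Y$, so $\tau\equiv0$.

For part 3, apply Theorem~\ref{th:main} at the end of each block and take differences. Each block estimate equals $\mu(a)$, plus the block average of $b_h(Y_k)$, plus $o_P(n^{-1/2})$. The block averages are independent and asymptotically Gaussian with a common variance.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\emph{Part 1.} Let $\Xset=\Yset=\{-1,1\}$ and $f(y|x)=(1+\sigma xy)/2$, with $\sigma^2=1/(4\Gamma)$. Let $\mu$ be uniform, let $P_0$ have mean $1/2$, and let $h(x)=x$. Then $\chi^2=\sigma^2$ and $a_h(x)=\sigma^2x$. If $P_k$ has mean $u_k$, a direct computation gives
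\[
\PE[u_{k+1}-u_k|\mcf_k]=-\gamma_{k+1}\,\sigma^2u_k\,\frac{1-u_k^2}{1-\sigma^2u_k^2}\ge-\gamma_{k+1}\sigma^2 .
\]
Hence $\PE u_k\ge1/4$, and $\PE P_k(a_h)\ge\sigma^2/4$.

\emph{Part 2.} Let $J=2\lceil5\sqrt{n\log n}\rceil$, $\Xset=\{1,\dots,J\}$ and $\Yset=\{-1,1\}^J$. Let $\nu$ be the uniform law and $f(y|x)=1+y_x/2$. For signs $s_1,\dots,s_J$ with $s_{2i}=-s_{2i-1}$, put
\[
\mu_j=\frac{1+s_j/2}J,\qquad h(j)=\frac{s_j}{2J\mu_j}.
\]
Then $h\in\Hset$ and $b_h(y)=\sum_js_jy_j/\{4J\pi(y)\}$, so $\pi(b_h^2)\le1/(8J)$. For $i\ne j$, the quantity $\nu(y_iy_j/\pi)$ is an average of second differences of $1/\pi$, and is at most $4\mu_i\mu_j$ in modulus. Therefore
\[
a_h(i)=\nu(b_h)+\frac{\nu(1/\pi)}{8J}\,s_i+O(J^{-2}).
\]
Since $\mu(a_h)=0$, $\mu(s)=1/2$ and $\nu(1/\pi)\ge1$,
\[
|\hat P(a_h)|\ge\frac{1/2-\hat P(s)}{8J}-O(J^{-2}).
\]

Draw $s$ uniformly. Let $L_j$ be the log-likelihood ratio between $s$ and the sign vector obtained by flipping the pair containing $j$. Given the data and the other pairs, the mean of $s_j$ has modulus $|\tanh(L_j/2)|$. Because $\hat P$ is a probability measure,
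\[
\PE\hat P(s)\le\PE\max_j\bigl|\PE[s_j|Y_1,\dots,Y_n]\bigr|\le\tfrac12\,\PE\max_j|L_j| .
\]
Flipping a pair changes $\pi$ by at most $1/J$, and $\pi\ge1/2$. Given $s$, each $L_j$ is thus a sum of $n$ independent terms bounded by $2/J$, with means in $[0,2/J^2]$. Hoeffding's maximal inequality gives
\[
\PE\max_j|L_j|\le\frac{2n}{J^2}+\frac2J\sqrt{2n\log J}\le\frac12
\]
for large $n$. So for some $s$ we have $\PE|\hat P(a_h)|\ge1/(32J)-O(J^{-2})$.

\emph{Part 3.} Take the same $f$ with $\Xset=\{1,2,\dots\}$, let $\nu$ be the law of an infinite sequence of fair signs, and let $\mu$ charge every point. Assumption~\ref{ass:id} holds because $\nu(y_xg_P)=P(\{x\})/2$.

Almost surely there are indices $x$ at which all $n$ observations have coordinate $+1$. The likelihood attains its upper bound $(3/2)^n$ exactly at the laws carried by those indices. A fixed $x$ is such an index with probability at most $(3/4)^n$, so the mass of any maximiser $\hat P$ escapes to infinity. By Bessel's inequality, $A^*b(x)\to\nu(b)$ as $x\to\infty$, for every bounded $b$. Hence
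\[
\hat P(a_h)\to\nu(b_h)=\mu(hu),\qquad\text{where } u=A^*(1/\pi).
\]
We have $\mu(u)=1$, whereas $u(x)\to\nu(1/\pi)>1$. So $u$ is not constant, and the limit is positive for $h=u-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cens}]
Let $\nu$ be the law of the grid times counting measure on its cells. Then $f(y|x)=\one\{x\in C_y\}$ and $\pi(y)=\mu(C_y)>0$. Moreover, $1+\chi^2=\Em[1/\mu(C_Y)]$ is the expected number of cells, so Assumption~\ref{ass:chi} holds and the uniform law is admissible.

The $L^1(\nu)$ distance between $f(\cdot|x)$ and $f(\cdot|x')$ is twice the probability that $x$ and $x'$ lie in different cells, which tends to zero as $x'\to x$. If $g_P=\pi$, the distribution functions of $P$ and $\mu$ almost surely agree at all nodes, and hence agree on a dense set. By right-continuity they agree on $[0,1)^d$, which carries $\mu$, so $P=\mu$. Compactness gives Assumption~\ref{ass:id}. This proves part 1.

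For part 2, we look for $G(t)=\int_0^th\,\rmd\mu$ with $G(0)=G(1)=0$. On the cell $(s,t]$, the function $b_h$ equals $\{G(t)-G(s)\}/\{F(t)-F(s)\}$. The kernel $N(s,t)=q(s,t)/|F(t)-F(s)|$ is Lipschitz, and
\[
a_h(x)=\int_x^1\frac{q_0G}F-\int_0^x\frac{q_1G}{1-F}+\iint_{s<x\le t}N(s,t)\{G(t)-G(s)\}\,\rmd s\,\rmd t .
\]
Differentiating, we see that $a_h'=a'$ if and only if
\[
G=\frac{F(1-F)\bigl\{\int N(\cdot,t)G(t)\,\rmd t-a'\bigr\}}{q_0(1-F)+q_1F+F(1-F)\int N(\cdot,t)\,\rmd t}.
\]
The function $q_0(1-F)+q_1F$ is bounded away from zero, so the right-hand side is a strict contraction of $C[0,1]$. Its fixed point is Lipschitz and vanishes at $0$ and $1$. Therefore $h=G'/F'$ is bounded and centred, and $a-a_h$ is constant.
\end{proof}

\end{document}
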